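# Loss Explosions Beyond the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Terjék (2025) divides the gradient of each layer of a multilayer perceptron by the norms of its forward and backward vectors, and reports training beyond the edge of stability with neither loss explosions nor numerical errors. We determine the best guarantee on loss growth that this scheme admits. For a ReLU network with $l$ hidden layers, the logistic loss after $t$ steps is $O(t^{l+1})$, and we prove that this order is attained at every depth, width, minibatch size and learning rate. Suppose that the label of a single input is flipped with positive probability below a sharp threshold, asymptotic to $\frac{\log n}{2n}$ for minibatch size $n$. Then, from every initialization, almost every run either divides by zero or has loss asymptotic to an explicit multiple of $t^{l+1}$. The same order of growth occurs on finite datasets of overlapping nonnegative inputs with a sufficiently rare class. For wide networks with Gaussian initialization and large learning rates, we give linearly separable datasets on which the loss explodes with probability close to one.

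## 1 Introduction

On a quadratic, gradient descent diverges once the sharpness exceeds $\frac{2}{\eta}$, where $\eta$ is the learning rate. Neural networks routinely train at this threshold, known as the Edge of Stability (EOS) (Cohen et al., 2021). Terjék (2025) went further, combining a multilayer perceptron (MLP) with polynomially varying widths and stochastic gradient descent (SGD) with a layerwise gradient scaling. On MNIST, this trained far beyond the EOS without explosions. Larger learning rates gave lower effective sharpness and features of higher soft rank.

We ask how much of this stability can be turned into a theorem. A scaled step moves each layer by at most $\eta$, so the output of an MLP with $l$ hidden layers is $O((\eta t)^{l+1})$ after $t$ steps. This estimate looks wasteful, since it is tight only if successive updates reinforce each other and all layers align. We show that on simple datasets the scheme produces exactly this alignment from every starting point, unless it divides by zero first.

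The cause is that a minibatch without a rare example receives a full step however well it is already classified. This bias is known for convex problems. The difficulty is to follow it through a deep ReLU network, where steps of arbitrary size keep changing the activation pattern and no descent inequality is available. We use the nonnegativity of ReLU features instead. It makes the last layer nearly nonnegative, and we show that this property passes backwards through the network one layer at a time. A nearly nonnegative network is nearly linear, and its growth can be computed exactly.

Earlier work is reviewed in § 1.1 and our results are summarized in § 1.2. We give the setting and the theorems in § 2, and discuss what remains open in § 3. Appendix A contains the proofs.

### 1.1 Related work

Lee and Jang (2023) and Andreyev and Beneventano (2025) studied the EOS for SGD through the curvature along the minibatch gradient, which Terjék (2025) extended to scaled SGD. Arora et al. (2022) proved that full batch normalized gradient descent reduces sharpness near a manifold of minimizers. For separable logistic regression, Wu et al. (2024) and Zhang et al. (2025) showed that large constant or adaptive full batch steps accelerate convergence. Gess and Heydecker (2026) analyzed loss spikes of unscaled SGD in shallow networks.

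The closest negative result is due to Hazan et al. (2015). They constructed a one-dimensional convex problem on which normalized SGD walks away from the optimum because most minibatches miss a rare example. Our datasets rest on their idea. Related convex examples are known for Adam (Reddi et al., 2018) and signSGD (Karimireddy et al., 2019). For linear classifiers, Baek et al. (2025) and Li et al. (2026) showed that minibatching changes the implicit bias of normalized methods. The latter also gave a separable dataset that signSGD fails to classify. None of these examples has hidden layers.

For deep homogeneous networks, the late phase of training was characterized by Lyu and Li (2020), Ji and Telgarsky (2020), Tsilivis et al. (2025) and Gronich and Vardi (2026). These results concern full batch flows or sufficiently small steps, and assume that the data have been fitted or that the parameter direction converges. We need none of these hypotheses, but treat more special datasets. Layer alignment was proved for deep linear networks by Ji and Telgarsky (2019) and studied at small initialization by Kumar and Haupt (2024). Chatterjee (2022) exploited positive weights at initialization, whereas here positivity emerges during training.

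Three of our steps adapt known arguments. The counting in Proposition 12 follows the perceptron bound of Novikoff (1962). The inequality of means in Proposition 9 resembles the sharpness bound of Mulayoff and Michaeli (2020). Proposition 14 uses Gaussian conditioning as in Yang (2020).

### 1.2 Contributions

For the gradient scaling of Terjék (2025), we prove

- an exact growth law for the loss and the effective sharpness under label noise, valid from every initialization and up to a sharp noise threshold,
- a lower bound of the same maximal order on imbalanced datasets, which also covers decaying learning rates and all gradient scalings within a constant factor of the original, and
- an explosion with high probability from Gaussian initialization on separable data, with constants independent of the width scale.

## 2 Loss explosions beyond the Edge of Stability

We use the Normalized Update Parameterization ($\nu$P) of Terjék (2025) with ReLU activation and scalar output. Fix the number of hidden layers $l\ge1$ and write $L=l+1$. The input dimension is $m_0$, the hidden widths are $m_k=(l-k+1)^r m$ for $k\in[1:l]$ with integers $m\ge1$ and $r\ge0$, and $m_L=1$. A parameter $\theta\in\Theta$ consists of matrices $\theta_k\in\mathbb R^{m_k\times m_{k-1}}$ for $k\in[1:L]$. *Gaussian initialization* means independent $\mathcal N(0,2/m)$ entries. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

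Let $\phi(s)=\max(s,0)$, with any fixed value $\phi'(0)\in[0,1]$. Labels are $y\in\{\pm1\}$ and the loss is $\ell(z,y)=\log(1+e^{-yz})$.

**Definition 1** (Forward and backward pass). For a sample $(x,y)$, let $f_0=x$ and, for $k\in[1:l]$,
$$
f_k=\sqrt{\tfrac{m}{m_k}}\,\phi(\theta_kf_{k-1}),\qquad N(x,\theta)=\theta_Lf_l,
$$
$$
b_L=\partial_z\ell(N(x,\theta),y),\qquad b_k=\sqrt{\tfrac{m}{m_k}}\,D_k\theta_{k+1}^*b_{k+1},
$$
where $D_k$ is the diagonal matrix of gates $\phi'(\theta_kf_{k-1})$.

A dataset is a finitely supported distribution $\mu$ of samples, and its loss is $\mathcal L(\theta)=\mathbb E_\mu\,\ell(N(x,\theta),y)$. At step $t$ we draw $n$ independent samples from $\mu$ and denote their average loss by $\mathcal L_t$.

**Definition 2** (Scaled SGD). Let $\eta_t>0$ be bounded learning rates with $\rho_t=\sum_{s<t}\eta_s\to\infty$. Set $\theta_{k,t+1}=\theta_{k,t}-\eta_t\xi_{k,t}\nabla_{\theta_k}\mathcal L_t(\theta_t)$, where
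$$
\xi_{k,t}=\Big(\frac1n\sum_{i=1}^n\|f_{k-1,i,t}\|^2\Big)^{-\frac12}\Big(\frac1n\sum_{i=1}^n\|b_{k,i,t}\|^2\Big)^{-\frac12}.\tag{1}
$$
The run *breaks down* if one of these sums is ever zero. So that $\theta_t$ remains defined, we leave the affected layer unchanged in that step.

The scheme of Terjék (2025) is the case $\eta_t=\eta$, where $\rho_t=\eta t$. A breakdown is a division by zero in exact arithmetic.

We also recall two diagnostics from that paper. The *soft rank* of a Gram matrix $F$ is $\operatorname{tr}(F)^2/\operatorname{tr}(F^2)$. With $\Xi_t$ applying the scales (1) layerwise and $\nabla_t=\nabla\mathcal L_t(\theta_t)$, the *effective sharpness* is
$$
S_t=\frac{\langle\Xi_t\nabla_t,\nabla^2\mathcal L_t(\theta_t)\,\Xi_t\nabla_t\rangle}{\langle\Xi_t\nabla_t,\nabla_t\rangle},
$$
computed with $\phi''=0$. A step is beyond the effective EOS if $\frac12\eta_tS_t>1$.

The width pattern enters our formulas through $\kappa=(l!)^{-r/2}$. Our results also cover the softmax loss with two outputs. Taking the difference of the output rows divided by $\sqrt2$ as $\theta_L$ reduces it to the present setting, with $\kappa$ replaced by $\sqrt2\kappa$.

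**Proposition 3** (Upper Bound). *Every run satisfies $|N(x,\theta_t)|\le\kappa\|x\|\prod_{k=1}^L(\|\theta_{k,0}\|+\rho_t)$ for all $x$ and $t$. In particular, $\mathcal L(\theta_t)=O(\rho_t^{l+1})$.*

The following quantity decides when label noise makes this bound tight.

**Definition 4** (Drift). For $K\sim\operatorname{Binomial}(n,p)$, let
$$
d_n(p)=(1-p)^n-\mathbb E\sqrt{K/n},
$$
and let $p_n$ be the zero of $d_n$.

The function $d_n$ is strictly decreasing, with $d_n(0)=1$ and $d_n(\frac12)\le2^{-n}-\frac12$, so $p_n\in(0,\frac12]$. Moreover,
$$
n^{-1/2}\,\mathbb P(K\ge1)\le\mathbb E\sqrt{K/n}\le\sqrt p .
$$
At $p=c\frac{\log n}{n}$ both bounds are $n^{-1/2+o(1)}$, while $(1-p)^n=n^{-c+o(1)}$. Hence $p_n\sim\frac{\log n}{2n}$. For the minibatch size $256$ used by Terjék (2025), the inequality $0.991^{256}>\sqrt{0.009}$ gives $p_{256}>0.009$.

Call a minibatch *clean* if all its labels are $+1$. Our main result is the following.

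**Theorem 5** (Explosion under Label Noise). *Let $\|x\|=1$, $p\in[0,\frac12]$, $d=d_n(p)$ and*
$$
\mu=(1-p)\,\delta_{(x,1)}+p\,\delta_{(x,-1)}.
$$
*The following hold for all $l,m,r,n$, all learning rates as in Definition 2 and every $\theta_0$.*

*(i) If $p<p_n$, then almost surely either the run breaks down or*
$$
\frac{N(x,\theta_t)}{\rho_t^{l+1}}\to\kappa d^{l+1}\qquad\text{and}\qquad\frac{\mathcal L(\theta_t)}{\rho_t^{l+1}}\to p\,\kappa d^{l+1}.
$$
*In the latter case, $S_t/\rho_t^l\to(l+1)\kappa d^l$ along the clean minibatches. Also, for any fixed finite set of inputs having positive inner product with $x$, the soft rank of the last hidden layer Gram matrix tends to $1$.*

*(ii) If $p>p_n$, then almost surely $\liminf_t\mathcal L(\theta_t)/\rho_t^{l}<\infty$.*

Since $d_n(p)\to1$ as $p\to0$, even the leading constant in the output bound of Proposition 3 is optimal. Asymptotically, the width pattern only delays the growth by the factor $(l!)^{r/(2l+2)}$. This is about $3.25$ for the quadratic pattern at $l=8$.

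The explosion is invisible on clean minibatches, which make up a fraction $(1-p)^n$ of the steps. At a constant learning rate their loss is $\exp(-(1+o(1))\kappa(d\eta t)^{l+1})$, and their stability ratio $\frac12\eta S_t$ grows like $t^l$. These steps look like successful training arbitrarily far beyond the effective EOS. Meanwhile, for $p>0$, the loss on the dataset diverges and the features collapse to soft rank one.

Contradictory labels are not needed, and the precise form of (1) is not essential.

**Theorem 6** (Explosion under Class Imbalance). *Let $\mu_+$ and $\mu_-$ be finitely supported distributions of inputs with nonnegative coordinates, such that $\langle x,x'\rangle>0$ for all $x\in\operatorname{supp}\mu_+$ and $x'\in\operatorname{supp}\mu_-$. Let*
$$
\mu=(1-p)\,\mu_+\otimes\delta_1+p\,\mu_-\otimes\delta_{-1}.
$$
*For all $l,m,r,n$ and $A\ge1$ there is $p_0>0$ such that the following holds for all $p\in(0,p_0]$, all learning rates as in Definition 2 and every $\theta_0$. Multiply each scale (1) by a factor in $[A^{-1},A]$, which may depend on the layer, the past and the current minibatch. Then almost surely either the run breaks down, or every input in $\operatorname{supp}\mu_-$ is eventually misclassified and*
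$$
\liminf_t\frac{\mathcal L(\theta_t)}{\rho_t^{l+1}}>0 .
$$

The Taylor formulas of Terjék (2025) suggest a refinement of (1) that also cancels the fourth roots of the forward and backward soft ranks. Soft ranks lie in $[1,n]$, so Theorem 6 covers this refinement with $A=\sqrt n$.

Both theorems allow a breakdown as the alternative to an explosion. The next result shows that explosions do occur, and that they are the typical outcome on two-point datasets with a rare class when the width and the learning rate are large.

**Theorem 7** (Explosion from Gaussian Initialization). *Let $\theta_0$ be Gaussian.*

*(i) In the setting of Theorem 5(i), and in that of Theorem 6 with $p_0$ small enough, the run has positive probability of never breaking down.*

*(ii) Let $x,x'$ be unit vectors with $\langle x,x'\rangle=\gamma>0$, and let $\mu=(1-p)\delta_{(x,1)}+p\delta_{(x',-1)}$. There are $T=T(l,\gamma)$ and $\eta_*=\eta_*(l,r,\gamma)$ with the following property. For all $n$, $p$ and constant learning rates $\eta\ge\eta_*$, with probability at least $1-Tnp-o(1)$ as $m\to\infty$, scaled SGD never breaks down and*
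$$
\mathcal L(\theta_t)\ge\frac{p\gamma\kappa}{2}\Big(\frac{\eta t}{5(l+1)}\Big)^{l+1}\qquad\text{for all }t\ge T.
$$

For $\gamma=\frac12$, the dataset in (ii) is linearly separable with margin $\frac12$.

A better exponent requires giving up the exact cancellation of the forward and backward norms. One way is to cap the scales.

**Proposition 8** (Capped Scales). *If $\xi_{k,t}$ is replaced by $\min(\xi_{k,t},\bar\xi)$ for a constant $\bar\xi$, then every run on every dataset satisfies $\mathcal L(\theta_t)=O(\rho_t^{(l+1)/2})$.*

## 3 Limitations and future directions

Our datasets have one dominant class, and the required imbalance depends on the minibatch size. The results therefore do not contradict the MNIST experiments of Terjék (2025), and they say nothing about full batch training. We treat only ReLU and binary classification.

The threshold $p_0$ in Theorem 6 is very small and depends on the width, unlike the conditions in Theorems 5 and 7(ii). At small learning rates we show only that the probability of avoiding a breakdown is positive. Above the noise threshold we rule out sustained growth faster than $\rho_t^l$, but we do not prove that the loss is bounded.

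The most useful open question is whether the exponent in Proposition 8 is attained. It would also be interesting to extend the nonnegativity argument to balanced classes, where each class may build its own nonnegative subnetwork.

## A Proofs and additional results

Inequalities between vectors or matrices are entrywise. We split a vector into its positive and negative parts as $u=u^+-u^-$, and write $\|\cdot\|_F$ for the Frobenius norm. The constant $C$ depends only on $l$.

We first remove the width factors. For an input $x$ and $k\in[1:l]$, let
$$
g_0=x,\quad g_k=\phi(\theta_kg_{k-1}),\quad z=g_L=\theta_Lg_l,\qquad\beta_L=1,\quad\beta_k=D_k\theta_{k+1}^*\beta_{k+1}.
$$
Then $N=\kappa z$. Since $g_k=D_k\theta_kg_{k-1}=D_kg_k$ in the hidden layers,
$$
z=\langle\beta_k,\theta_kg_{k-1}\rangle=\langle\beta_k,g_k\rangle\qquad\text{for }k\in[1:L].\tag{2}
$$
Call $x$ *degenerate* if $g_{k-1}=0$ or $\beta_k=0$ for some $k\in[1:L]$. By (2), an input with $z\ne0$ is not degenerate. Define
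$$
u_k=\frac{\beta_k}{\|\beta_k\|},\qquad v_k=\frac{g_{k-1}}{\|g_{k-1}\|},\qquad a_k=\langle u_k,\theta_kv_k\rangle,
$$
using a fixed nonnegative unit vector in place of $0/0$. Note that $u_L=1$, and that every $v_k$ is nonnegative if $x\ge0$.

The gradient of layer $k$ is $\frac1n\sum_ib_{k,i}f_{k-1,i}^*$. Hence a step without breakdown is $\theta_{k,t+1}=\theta_{k,t}+\eta_tG_{k,t}$, where
$$
G_{k,t}=\sum_{i=1}^ny_i\,\alpha_{k,i}\,u_k(x_i)v_k(x_i)^*,\qquad\alpha_{k,i}=\frac{\xi_{k,t}}{n}\|b_{k,i}\|\|f_{k-1,i}\|.\tag{3}
$$
By Cauchy–Schwarz, $\sum_i\alpha_{k,i}\le1$, so $\|G_{k,t}\|_F\le1$. A minibatch of $n$ copies of $(x,1)$ causes a breakdown if $x$ is degenerate, and gives $G_{k,t}=u_kv_k^*$ otherwise.

*Proof of Propositions 3 and 8.* The first follows from $\|G_{k,t}\|\le1$ and $|z|\le\|x\|\prod_k\|\theta_k\|$. For the second, (2) and the convexity of $\ell$ give
$$
\langle\theta_k,\nabla_{\theta_k}\mathcal L_t\rangle=\frac1n\sum_{i=1}^nN(x_i,\theta)\,\partial_z\ell(N(x_i,\theta),y_i)\ge-\log2 .
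$$
A capped step therefore increases $\|\theta_k\|_F^2$ by at most $2\eta_t\bar\xi\log2+\eta_t^2$. Thus $\|\theta_{k,t}\|=O(\rho_t^{1/2})$. ∎

Dividing all weights and learning rates by one constant only changes the value of $\kappa$ in $N=\kappa z$. Our arguments hold for every $\kappa>0$, so from now on we assume $\eta_t\le1$.

The next result compares a ReLU network with a nearby nonnegative linear network. It holds for any choice of gates in $[0,1]$ at zero preactivations.

**Proposition 9** (Nearly Nonnegative Networks). *Let $P_k\ge0$, $\|P_k\|\le\rho$ and $\|\theta_k-P_k\|\le e_k\rho$ for all $k$, and let $\|x\|=1$.*

*(a) If $P_1x\ge0$ and $e_1,\dots,e_k\le e\le1$, then $\|g_k-P_k\cdots P_1x\|\le Ce\rho^k$.*

*(b) If $z>0$, then $z\ge\prod_ka_k$ and*
$$
\|u_{k-1}^-\|\le\frac{\rho}{a_k}\big(e_k+\|u_k^-\|\big)\qquad\text{for }k\in[2:L].
$$

*(c) Suppose that $x\ge0$, $z>0$ and all $e_k\le e\le1$. Let $\Gamma_k\ge0$ be the product $P_L\cdots P_1x$ with $P_k$ replaced by $u_k^+v_k^*$. Then*
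$$
\sum_{k=1}^L\Gamma_k\ge Lz^{l/L}-Ce\rho^l .
$$

*Proof.* (a) Let $\bar g_j=P_j\cdots P_1x$, which is nonnegative for $j\ge1$. Since $\phi$ is $1$-Lipschitz and fixes nonnegative vectors,
$$
\|g_j-\bar g_j\|\le e\rho\|g_{j-1}\|+\rho\|g_{j-1}-\bar g_{j-1}\|.
$$
Together with $\|g_{j-1}\|\le(2\rho)^{j-1}$, this gives the claim by induction.

(b) By (2), $z=a_k\|\beta_k\|\|g_{k-1}\|$, so every $a_k$ is positive. Also by (2), $\|g_k\|\ge\langle u_k,g_k\rangle=a_k\|g_{k-1}\|$. Multiplying over $k$ gives the first claim.

The vector $u_{k-1}$ is the normalization of $D_{k-1}\theta_k^*u_k$. The latter has inner product $a_k$ with the unit vector $v_k$, so its norm is at least $a_k$. It lies within distance $\rho(e_k+\|u_k^-\|)$ of the nonnegative vector $D_{k-1}P_k^*u_k^+$. This proves the second claim.

(c) Let $\bar\beta_L=1$ and $\bar\beta_k=D_kP_{k+1}^*\bar\beta_{k+1}$. Then $0\le\bar\beta_k\le P_{k+1}^*\cdots P_L^*$, and telescoping as in (a) gives $\|\bar\beta_k-\beta_k\|\le Ce\rho^{L-k}$. As $\langle v_k,\bar g_{k-1}\rangle\ge0$,
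$$
\Gamma_k\ge\langle\bar\beta_k,u_k\rangle\langle v_k,\bar g_{k-1}\rangle\ge\|\beta_k\|\|g_{k-1}\|-Ce\rho^l .
$$
Finally, by (2),
$$
\prod_{k=1}^L\|\beta_k\|\|g_{k-1}\|=\prod_{k=1}^l\|\beta_k\|\|g_k\|\ge z^l .
$$
The inequality of arithmetic and geometric means completes the proof. ∎

We now isolate the deterministic structure shared by our examples. In the following definition, the clock $\rho_t=\rho_0+\sum_{s<t}\eta_s$ may start from any $\rho_0>0$.

**Definition 10** (Ascent). Let $X$ be a finite set of nonnegative unit vectors and let $d>0$. A *$d$-ascent* is a sequence of parameters together with a decomposition
$$
\theta_{k,t}=P_{k,0}+\sum_{s<t}\eta_s\sum_{x\in X}w_{k,x,s}\,u_{k,s}(x)v_{k,s}(x)^*+M_{k,t},
$$
where $P_{k,0}\ge0$, $\|P_{k,0}\|\le\rho_0$, $w_{k,x,s}\ge d$ and $\sum_xw_{k,x,s}\le1$. The vectors $u_{k,s},v_{k,s}$ are evaluated at $\theta_s$. We call $M_{k,t}$ the *remainder*.

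To an ascent we associate
$$
P_{k,t}=P_{k,0}+\sum_{s<t}\eta_s\sum_{x\in X}w_{k,x,s}\,u^+_{k,s}(x)v_{k,s}(x)^*,\qquad Y_t(x)=(P_{L,t}\cdots P_{1,t}x)^{1/L},
$$
$$
e_{k,t}=\frac{\|\theta_{k,t}-P_{k,t}\|}{\rho_t},\qquad\nu_{k,t}=\max_{x\in X}\|u_{k,t}^-(x)\|.
$$
Then $P_{k,t}\ge0$, $\|P_{k,t}\|\le\rho_t$, $\nu_{L,t}=0$ and
$$
\rho_te_{k,t}\le\|M_{k,t}\|+\sum_{s<t}\eta_s\nu_{k,s}.\tag{4}
$$

We first show that an ascent which is nearly nonnegative and has a large output keeps both properties. The constants do not depend on the widths.

**Proposition 11** (Trapping). *For every $\delta\in(0,\frac12]$ there is $\Lambda=\Lambda(l,\delta)\ge1$ with the following property. Let $0<\varepsilon\le\frac1{2\Lambda}$ and $d\ge2\delta$. Suppose that a $d$-ascent satisfies $\rho_0\ge1/\varepsilon$, $Y_0(x)\ge\delta\rho_0$ and $\|M_{k,t}\|\le\varepsilon\rho_t$ for all $x\in X$, $k$ and $t$. Then, for all $x\in X$, $k$ and $t$,*
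$$
e_{k,t}\le\Lambda\varepsilon,\qquad Y_t(x)\ge\delta\rho_t,\qquad Y_{t+1}(x)\ge Y_t(x)+(1-\Lambda\varepsilon)d\eta_t .
$$
*The first two bounds use the hypotheses only up to time $t$, and they imply $z_t(x)>0$.*

*Proof.* Let $c=(2/\delta)^L$, $c_L=0$ and $c_{k-1}=c(1+2c_k)$. The implied constants below depend only on $l$ and $\delta$, and we take $\Lambda$ larger than all of them. We prove by induction on $t$ that $Y_t(x)\ge\delta\rho_t$ and that $\nu_{k,s}\le c_k\varepsilon$ for $s<t$.

Assume this at time $t$. By (4), $e_{k,t}\le(1+c_k)\varepsilon=O(\varepsilon)$. For each $x\in X$, Proposition 9(a) then gives
$$
z_t\ge(1-O(\varepsilon))Y_t^L\ge\tfrac12(\delta\rho_t)^L .
$$
Since $\|\beta_k\|\|g_{k-1}\|\le(2\rho_t)^l$, we get $a_k\ge\rho_t/c$. Proposition 9(b) yields $\nu_{k-1,t}\le c(e_{k,t}+\nu_{k,t})$, so $\nu_{k,t}\le c_k\varepsilon$ by downward induction on $k$.

Next, $P_{k,t+1}\ge P_{k,t}+d\eta_tu_{k,t}^+(x)v_{k,t}(x)^*$. Expand the product over $k$, drop the nonnegative terms of higher order and apply Proposition 9(c). This gives
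$$
Y_{t+1}^L\ge Y_t^L+d\eta_t\sum_k\Gamma_k\ge Y_t^L(1+Lq),\qquad q=(1-O(\varepsilon))\frac{d\eta_t}{Y_t}\in\Big[0,\frac\varepsilon\delta\Big].
$$
As $(1+Lq)^{1/L}\ge1+q-Lq^2$, we obtain $Y_{t+1}\ge Y_t+(1-O(\varepsilon))d\eta_t$. This increment is at least $d\eta_t/2\ge\delta\eta_t$, which closes the induction. ∎

The central step is that every nondegenerate ascent with a small remainder enters this trap, wherever it starts.

**Proposition 12** (Global Attraction). *Fix the architecture, $X$, $d$ and $\zeta>0$. There is $\varepsilon_0>0$ with the following property. Suppose that no $x\in X$ is ever degenerate along a $d$-ascent, and that $\limsup_t\|M_{k,t}\|/\rho_t\le\varepsilon_0$ for all $k$. Then, for all $k$ and $x\in X$,*
$$
\limsup_te_{k,t}\le\zeta\qquad\text{and}\qquad\liminf_t\frac{Y_t(x)}{\rho_t}\ge(1-\zeta)d .
$$

*Proof.* For a nonnegative sequence $(q_s)$, let $\operatorname{av}(q)=\limsup_t\rho_t^{-1}\sum_{s<t}\eta_sq_s$. For a set of times, apply this to its indicator. Put
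$$
\omega_k=\varepsilon_0+\operatorname{av}(\nu_k),\qquad H=\frac{24|X|\dim\Theta}{d}.
$$
By (4), $\limsup_te_{k,t}\le\omega_k$. Let $J_k(\lambda)$ be the set of times $s$ at which $a_{k,s}(x)<\lambda\rho_s$ for some $x\in X$.

*Step 1: a nearly nonnegative layer is usually aligned with its update.* We claim that
$$
\operatorname{av}(J_k(\lambda))\le H\lambda+\frac{\omega_k}{\lambda}\qquad\text{whenever }\omega_k<\lambda\le\tfrac12.\tag{5}
$$
By Markov's inequality, the times with $\nu_{k,s}>\lambda$ contribute at most $\omega_k/\lambda$. Only finitely many times have $e_{k,s}>\lambda$.

Fix $x$ and $t$. Let $I$ consist of the remaining times $s<t$ with $a_{k,s}(x)<\lambda\rho_s$. For $s\in I$, the matrix $U_s=u^+_{k,s}(x)v_{k,s}(x)^*$ is nonnegative and satisfies
$$
\tfrac12\le\|U_s\|_F\le1,\qquad\langle P_{k,s},U_s\rangle\le a_{k,s}(x)+\rho_se_{k,s}+\rho_s\nu_{k,s}\le3\lambda\rho_t .
$$
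Let $\Sigma=\sum_{s\in I}\eta_s$ and $V=\sum_{s\in I}\eta_sU_s$. The part of $V$ accumulated before time $s$ is entrywise at most $P_{k,s}/d$. Expanding the square therefore gives
$$
\|V\|_F^2\le\Sigma\Big(1+\frac{6\lambda\rho_t}{d}\Big).
$$
On the other hand, the entries of $V$ sum to at least $\Sigma/2$, so $\|V\|_F^2\ge\Sigma^2/(4\dim\Theta)$. Hence $\Sigma\le4\dim\Theta\,(1+6\lambda\rho_t/d)$. Summing over $x$ proves (5).

*Step 2: nonnegativity passes to the previous layer.* Outside $J_k(\lambda)$, all $x\in X$ have $a_k>0$ and are nondegenerate, so they have $z>0$. There Proposition 9(b) gives $\nu_{k-1,s}\le(e_{k,s}+\nu_{k,s})/\lambda$. Inside $J_k(\lambda)$ we use $\nu_{k-1,s}\le1$. If $\omega_k\le\frac14$, then (5) with $\lambda=\sqrt{\omega_k}$ yields
$$
\omega_{k-1}\le\varepsilon_0+H\lambda+\frac{3\omega_k}{\lambda}\le(H+4)\sqrt{\omega_k}.
$$
Since $\omega_L=\varepsilon_0$, we can make $\omega=\max_k\omega_k$ as small as we wish by the choice of $\varepsilon_0$, uniformly over the ascents considered.

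*Step 3: entering the trap.* Let $\lambda=1/(4HL)$ and $\delta=\lambda/2$, so that $\delta\le d/2$. For small $\omega$, (5) gives $\operatorname{av}(\bigcup_kJ_k(\lambda))\le\frac12$. Hence there are arbitrarily late times $t_0$ outside this union.

At such a time, Proposition 9(b) gives $z_{t_0}(x)\ge(\lambda\rho_{t_0})^L$ for every $x\in X$. If $\omega$ is small and $t_0$ is late, Proposition 9(a) then gives $Y_{t_0}(x)\ge\delta\rho_{t_0}$.

Restart the ascent at $t_0$ with the initial matrices $P_{k,t_0}$. For late $t_0$, we have $\rho_{t_0}\ge1/(3\omega)$, and at every $t\ge t_0$ the new remainder has norm at most
$$
\|M_{k,t}\|+\sum_{s<t_0}\eta_s\nu_{k,s}\le3\omega\rho_t .
$$
Proposition 11 with $\varepsilon=3\omega$ gives both claims once $3\Lambda\omega\le\min(\zeta,\frac12)$. ∎

Proposition 12 depends on $\dim\Theta$. For Theorem 7(ii) we need a way into the trap that does not, and the next two results provide it.

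**Proposition 13** (First Steps from a Small Initialization). *For every integer $T\ge1$ there is $\sigma_0=\sigma_0(l,T)>0$ with the following property. Let $x\ge0$ be a unit input and $\theta_{k,t+1}=\theta_{k,t}+u_{k,t}v_{k,t}^*$ for $t<T$. Suppose that $\|\theta_{k,0}\|\le\sigma\le\sigma_0$ for $k\in[1:L]$ and $\langle u_{k,0}^+,v_{k+1,0}\rangle\ge\frac14$ for $k\in[1:l]$. Put $P_{k,t}=\sum_{s<t}u^+_{k,s}v_{k,s}^*$. Then $z_t>0$ for $t\in[1:T]$, and*
$$
\|\theta_{k,T}-P_{k,T}\|\le2,\qquad Y_T(x)\ge\frac{T}{5L}.
$$

*Proof.* The implied constants depend only on $l$ and $T$. For $t\ge1$, write
$$
\theta_{k,t}=P_{k,t}-q_kv_{k,0}^*+E_{k,t},\qquad q_k=u_{k,0}^-,\qquad\|E_{k,t}\|\le\sigma+\sum_{1\le s<t}\nu_{k,s}.
$$
The vector $q_k$ need not be small, but we will see that it is concentrated on inactive neurons. Let $I_{k,t}$ be the set of coordinates $j$ with $q_{k,j}>0$ whose preactivation is negative at all times in $[1:t]$. Thus $I_{k,0}$ is the support of $q_k$, and $I_{L,t}$ is empty. The rows of $P_{k,t}$ indexed by $I_{k,t-1}$ vanish.

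We prove by induction on $t\ge1$ that $\nu_{k,t}=O(\sigma)$ and that the part of $q_k$ outside $I_{k,t}$ has norm $O(\sigma)$. At time $t$, the induction hypothesis gives $\|E_{k,t}\|=O(\sigma)$.

Let $\tilde\theta_k$ be $\theta_{k,t}$ with the rows in $I_{k,t}$ set to zero. With the same gates, $\tilde\theta$ has the same vectors $g_k$ and $\beta_k$ as $\theta_t$. The claim about $q_k$ implies $\|\tilde\theta_k-P_{k,t}\|=O(\sigma)$.

We establish that claim by upward induction on $k$. If it holds below layer $k$, then Proposition 9(a) and $P_{j,t}\ge P_{j,1}$ give
$$
\langle v_{k,0},g_{k-1,t}\rangle\ge\langle v_{k,0},P_{k-1,1}\cdots P_{1,1}x\rangle-O(\sigma)\ge4^{1-k}-O(\sigma).
$$
A coordinate $j\in I_{k,t-1}\setminus I_{k,t}$ has a nonnegative preactivation and a zero row in $P_{k,t}$, so
$$
q_{k,j}\langle v_{k,0},g_{k-1,t}\rangle\le(E_{k,t}g_{k-1,t})_j .
$$
Since $\|g_{k-1,t}\|=O(1)$, the restriction of $q_k$ to these coordinates has norm $O(\sigma)$. This proves the claim for layer $k$.

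Now apply Proposition 9 to $\tilde\theta$ and $P_t$ with $\rho=t$. We have $Y_t^L\ge Y_1^L\ge4^{-l}$. Part (a) gives $z_t=Y_t^L+O(\sigma)$, so $z_t$ and all $a_k$ are bounded below by positive constants. Part (b) then gives $\nu_{k,t}=O(\sigma)$, closing the induction. In particular, $\|\theta_{k,T}-P_{k,T}\|\le1+O(\sigma)$.

Finally, since $L\ge2$, part (c) gives $Y_{t+1}^L\ge Y_t^L+Y_t^l$ for small $\sigma$. As $Y_t\ge\frac14$,
$$
Y_{t+1}\ge Y_t\Big(1+\frac1{Y_t}\Big)^{1/L}\ge Y_t+\frac{Y_t}{L(1+Y_t)}\ge Y_t+\frac1{5L}.
$$
Summing over $t$ finishes the proof. ∎

**Proposition 14** (Alignment at Gaussian Initialization). *Fix $l,r,m_0$ and a unit input $x$. With probability tending to one as $m\to\infty$, the Gaussian initialization has $x$ nondegenerate, $\|\theta_k\|\le5l^{r/2}$ for $k\in[1:L]$, and $\langle u_k^+,v_{k+1}\rangle\ge\frac14$ for $k\in[1:l]$.*

*Proof.* The standard Gaussian bound $\|\theta_k\|\le\sqrt{2/m}\,(\sqrt{m_k}+\sqrt{m_{k-1}}+\sqrt m)$ fails with probability at most $e^{-m/2}$. This gives the claim about the norms.

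The vectors $h_k=\sqrt{m/2}\,\theta_kv_k$ are standard Gaussian and determine all the $v_k$. They also determine the gates, outside an event of vanishing probability on which a hidden layer is entirely inactive. Conditioning on them reveals only the action of $\theta_k$ on $v_k$. We may therefore write
$$
\theta_k=\sqrt{2/m}\,h_kv_k^*+\theta_k'(I-v_kv_k^*),
$$
where $\theta'$ is a Gaussian initialization independent of all the $h_j$.

The vector $u_{k+1}$ depends only on the $h_j$ and on $\theta'_{k+2},\dots,\theta'_L$. Hence $h_k'=\sqrt{m/2}\,\theta_{k+1}'^*u_{k+1}$ is standard Gaussian and independent of the $h_j$, and
$$
\theta_{k+1}^*u_{k+1}=\sqrt{2/m}\,h_k'+\big(a_{k+1}-\sqrt{2/m}\,\langle h_k',v_{k+1}\rangle\big)v_{k+1}.\tag{6}
$$
All limits below are in probability. We have $a_L=\sqrt{2/m}\,h_L\to0$. If $a_{k+1}\to0$, then the last term of (6) tends to zero in norm. By (2),
$$
a_k=a_{k+1}\frac{\|\phi(\theta_kv_k)\|}{\|D_k\theta_{k+1}^*u_{k+1}\|},
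$$
and both norms tend to $\sqrt{m_k/m}$ by the law of large numbers. So $a_k\to0$ for all $k$ by downward induction, and $x$ is nondegenerate with probability tending to one.

It follows that $u_k$ differs by $o(1)$ from the normalization of $D_kh_k'$. Since $v_{k+1}$ is the normalization of $h_k^+$, the law of large numbers gives
$$
\langle u_k^+,v_{k+1}\rangle\to\frac{1/(2\pi)}{1/2}=\frac1\pi>\frac14 .\qquad∎
$$

We need one more standard fact. Let $Z_t=\sum_{s<t}\eta_s\Delta_s$, where the $\Delta_s$ are martingale differences in a Euclidean space, of norm at most $2$. For a clock starting at $\rho_0>0$ we have $\sum_s\eta_s^2/\rho_{s+1}^2\le1/\rho_0$. The martingale strong law and the Hájek–Rényi–Chow inequality therefore give
$$
\frac{Z_t}{\rho_t}\to0\ \text{ almost surely},\qquad\mathbb P\Big(\sup_t\frac{\|Z_t\|}{\rho_t}\ge\varepsilon\Big)\le\frac{4}{\varepsilon^2\rho_0}.\tag{7}
$$
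The starting value of the clock does not affect asymptotic statements.

*Proof of Theorem 5.* After rotating the input space, we may assume $x\ge0$. Write $N_t=N(x,\theta_t)$. Suppose that $x$ is nondegenerate and a fraction $q$ of the minibatch has label $-1$. Then (3) becomes
$$
G_{k,t}=\psi(q,N_t)\,u_kv_k^*,\qquad\psi(q,N)=\frac{1-q-qe^N}{\sqrt{1-q+qe^{2N}}}\in[-1,1].
$$
We have $\psi(0,N)=1$. For $q>0$, we have $\psi(q,N)\ge-\sqrt q$, and $\psi(q,N)\to-\sqrt q$ as $N\to\infty$. Also, $\psi(q,N)=-\psi(1-q,-N)$. Thus $w(N)=\mathbb E\,\psi(K/n,N)$ satisfies
$$
d\le w(N)\le1,\qquad w(+\infty)=d,\qquad w(-\infty)=-d_n(1-p).
$$
By (7), almost surely on the event that $x$ is eventually nondegenerate,
$$
\theta_{k,t}=\sum_{s<t}\eta_sw(N_s)\,u_{k,s}v_{k,s}^*+o(\rho_t).\tag{8}
$$

(i) If there is no breakdown, then $x$ is never degenerate, and (8) is a $d$-ascent with $X=\{x\}$ and $P_{k,0}=0$. Proposition 12 applies for every $\zeta$, so $e_{k,t}\to0$ and $\liminf_tY_t/\rho_t\ge d$. By Proposition 9(a), $\liminf_tz_t/\rho_t^L\ge d^L$.

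In particular $N_t\to\infty$, so $w(N_t)\to d$ and (8) gives $\|\theta_{k,t}\|\le(d+o(1))\rho_t$. Therefore $z_t\sim(d\rho_t)^L$. The limit of the loss follows from $\mathcal L(\theta_t)=pN_t+\log(1+e^{-N_t})$.

For the sharpness we return to the original units, in which these asymptotics have the same form. Since
$$
\frac{z}{\|\theta_k\|}\le\|\beta_k\|\|g_{k-1}\|\le\prod_{j\ne k}\|\theta_j\|,
$$
we have $\|\beta_k\|\|g_{k-1}\|\sim(d\rho_t)^l$. On a clean minibatch, $-\Xi_t\nabla_t=(u_kv_k^*)_k$. With the gates held fixed, the first two derivatives of $N$ in this direction are
$$
\dot N=\kappa\sum_k\|\beta_k\|\|g_{k-1}\|\sim L\kappa(d\rho_t)^l,\qquad\ddot N=O(\rho_t^{l-1}).
$$
For the label $+1$, we have $\partial_z^2\ell/|\partial_z\ell|=1/(1+e^{-N_t})$. Hence
$$
S_t=\frac{\dot N}{1+e^{-N_t}}-\frac{\ddot N}{\dot N}\sim L\kappa(d\rho_t)^l .
$$

Finally, all rows of $P_{1,t}$ are nonnegative multiples of $x^*$. If $\langle x',x\rangle>0$, Proposition 9(a) therefore gives $g_l(x')=\langle x',x\rangle g_l(x)+o(\rho_t^l)$. Since $\|g_l(x)\|\sim(d\rho_t)^l$, the last hidden layer Gram matrix divided by $\rho_t^{2l}$ tends to a nonzero matrix of rank one. Its soft rank thus tends to $1$.

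(ii) Here $d<0$. Suppose that $\mathcal L(\theta_t)/\rho_t^l\to\infty$, so that $|N_t|/\rho_t^l\to\infty$. One step changes $N_t$ by $O(\rho_t^l)$, so $N_t$ eventually has constant sign. It therefore tends to $+\infty$ or to $-\infty$, and (8) holds.

If $N_t\to-\infty$, then $w(N_t)\to-d_n(1-p)\ge|d|$, because $1-p\ge p$. A tail of the run is then a $\frac{|d|}2$-ascent. Propositions 12 and 9(a) give $N_t\to+\infty$, a contradiction.

If $N_t\to+\infty$, then $w(N_t)\to-|d|$. Negate the last layer of every $\theta_t$. This negates $z$ and $u_1,\dots,u_l$, and it preserves $u_L$ and all $v_k$. By (8), a tail of the new sequence is a $\frac{|d|}2$-ascent with weights $-w(N_s)$. Hence $-N_t\to+\infty$, again a contradiction. ∎

*Proof of Theorem 6.* Absorb the factor $A$ into the learning rates and rescale so that $\eta_t\le1$. The step (3) is then multiplied by a factor in $[A^{-2},1]$. Let $X$ consist of the normalized inputs of $\mu_+$, and let $\mu_{\min}$ be the smallest mass of an atom of $\mu_+$. Assume $p\le\frac12$ and put $d=A^{-2}(\mu_{\min}/2)^n$.

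Each step has probability at least $(\mu_{\min}/2)^n$ of drawing $n$ copies of any given input of $\mu_+$. By the conditional Borel–Cantelli lemma, almost every run without breakdown therefore has only finitely many times at which some $x\in X$ is degenerate.

Multiply the step of layer $k$ by the indicator that the minibatch is clean. By (3), the conditional mean of this product given the past is $\eta_t\sum_{x\in X}w_{k,x,t}u_k(x)v_k(x)^*$, with nonnegative weights of sum at most $1$. The minibatches of identical samples show that $w_{k,x,t}\ge d$ whenever $x$ is nondegenerate.

Hence a tail of the run is a $d$-ascent with $P_{k,0}=0$. Its remainder consists of the starting parameter, a martingale, and the steps on minibatches that are not clean. A minibatch fails to be clean with probability at most $np$. Applying (7) to the martingale and to the centered indicators of these minibatches gives
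$$
\limsup_t\frac{\|M_{k,t}\|}{\rho_t}\le np .
$$

Let $x'$ be a normalized input of $\mu_-$, and let $\gamma>0$ be the least inner product between normalized inputs of the two classes. We have $P_{1,t}=\sum_{x\in X}q_{x,t}x^*$ with vectors $q_{x,t}\ge0$. So $P_{1,t}x'\ge\gamma P_{1,t}x$ for every $x\in X$. If $\max_ke_{k,t}\le1$, Proposition 9(a) gives
$$
z_t(x')\ge\gamma Y_t(x)^L-C\max_ke_{k,t}\,\rho_t^L .\tag{9}
$$
Choose $\zeta\le\frac12$ with $C\zeta\le\frac\gamma2(d/2)^L$. Take $\varepsilon_0$ from Proposition 12 and set $p_0=\min(\frac12,\varepsilon_0/n)$. Then
$$
\liminf_t\frac{z_t(x')}{\rho_t^L}\ge\frac\gamma2\Big(\frac d2\Big)^L
$$
for every such $x'$. Both claims follow, since $\ell(N,-1)\ge N$. ∎

*Proof of Theorem 7.* (i) We use the decompositions from the last two proofs, with $\gamma=1$ in the setting of Theorem 5. Let $\delta=d/2$, and choose $\varepsilon\le\frac1{2\Lambda}$ with $C\Lambda\varepsilon\le\gamma\delta^L/2$. In the setting of Theorem 6, also require $np_0\le\varepsilon/2$.

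Start the clock at a large $\rho_0$. Let $\bar x$ be the average of $X$, and let $\mathbf e$ denote the first basis vector in each dimension. Set $P_{1,0}=\rho_0\mathbf e\bar x^*$ and $P_{k,0}=\rho_0\mathbf e\mathbf e^*$ for $k\ge2$. Since $\langle\bar x,x\rangle\ge1/|X|\ge d$, we have $Y_0(x)\ge\delta\rho_0$ on $X$.

With positive probability, $\|\theta_{k,0}-P_{k,0}\|\le1$ for all $k$. Condition on such an initialization. If $\rho_0$ is large enough, (7) shows that with probability at least $\frac12$ the remainders are at most $\varepsilon\rho_t$ up to and including the first time at which an input of the dataset is degenerate.

On this event, Proposition 11 and (9) give $z>0$ at that time for every input of the dataset. So no such time exists, and the run never breaks down.

(ii) Rotate so that $x\ge0$, and divide the weights by $\eta$, so that $\eta_t=1$ and $N=\kappa\eta^Lz$. Let $\delta=\frac1{5L}$ and choose $\varepsilon\le\frac1{2\Lambda}$ with $C\Lambda\varepsilon\le\gamma\delta^L/2$. Set
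$$
T=\lceil4/\varepsilon\rceil,\qquad\eta_*=\frac{5l^{r/2}}{\sigma_0(l,T)}.
$$
By Proposition 14, the initialization satisfies the hypotheses of Proposition 13, and $x$ is nondegenerate there, with probability $1-o(1)$.

Let $B_t$ count the minibatches among the first $t$ that are not clean. Doob's inequality for the reverse martingale $B_t/t$ gives
$$
\mathbb P\big(B_t\ge t/T\text{ for some }t\ge1\big)\le Tnp .
$$
Outside this event $B_T=0$, so Proposition 13 describes the first $T$ steps.

From time $T$ on, regard the run as a $1$-ascent with $X=\{x\}$, clock $\rho_t=t$ and initial matrices $P_{k,T}$. As long as no breakdown has occurred, a clean step equals $u_kv_k^*$, and any other step differs from $u_kv_k^*$ by at most $2$ in norm. Thus
$$
\|M_{k,t}\|\le2+2B_t\le\frac{4t}{T}\le\varepsilon t .
$$
Proposition 11 gives $z_t(x)>0$, $Y_t(x)\ge\delta t$ and $e_{k,t}\le\Lambda\varepsilon$. Since $P_{1,t}x'=\gamma P_{1,t}x\ge0$, inequality (9) applies and yields
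$$
z_t(x')\ge\frac\gamma2(\delta t)^L .
$$
Both inputs are therefore nondegenerate at time $t$, and by induction no breakdown ever occurs. The claim follows from $\mathcal L(\theta_t)\ge p\,\kappa\eta^Lz_t(x')$. ∎
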